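\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tr}{^{\prime}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\diag}{diag}

\title{On the covariance of maximum likelihood estimates in sequential designs: a short proof}
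\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper deals with sequential experiments arranged in a tree, in which groups of experiments share an outcome distribution. Klimova and Rudas showed that the maximum likelihood estimates for different groups are asymptotically independent, each with a multinomial covariance matrix divided by the expected number of experiments in its group. A short, self-contained proof of this theorem is given. It consists of one elementary linear identity and three substitutions. The cell probabilities give the mean-value property of the estimates, their first derivatives give the information matrix, and the observed frequencies give the limiting distribution. No Hessian, no conditioning on the history of a subject, and no general theorem of likelihood asymptotics is needed.
\end{abstract}

\section{Introduction}\label{secIntro}

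In many studies, the response to one intervention decides whether another will follow. A patient may be treated again after a failure, or an animal may be re-exposed only if the first exposure caused an infection \citep{Agresti2002}. Such a design is described by a tree. The hypothesis that certain groups of its experiments, called florets, have a common outcome distribution defines a staged tree model \citep{SmithAnderson2008}. The maximum likelihood estimates (MLEs) of the outcome probabilities are the relative frequencies pooled within florets \citep[Proposition 11]{Duarte2021}, and their denominators, the exposure sizes, are random. The main result of \citet{KR2025}, their Theorem 3.3, gives the information matrix and the asymptotic covariance of these estimates in closed form. Their argument draws on the mean-value theorem of \citet{KRD2012} and a result of \citet{Kapranov1991}, equates the Hessians of two expressions for the entropy, and takes the limit law from \citet{Birch1964}.

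Two shorter routes to formulas of this kind are known. The first computes the Hessian of the log-likelihood, finds the expected number of times each outcome occurs, and applies a general limit theorem for MLEs. It is sketched by \citet{KR2025}, following \citet{AitchisonSilvey1960}; for processing trees with binary outcomes, the observed information was found by \citet{HuBatchelder1994}. The second splits the centred outcome counts into the contributions of successive steps. By conditioning on the past, one shows that these are uncorrelated and finds their covariances, which are then collected by state. This route goes back to the work of \citet{AndersonGoodman1957} on Markov chains, and \citet[Theorem 1 and Corollary 1]{RaykovVeiga2026} use it to obtain a block-diagonal information matrix for sequential sampling policies.

This paper gives a proof in which neither the Hessian nor the moments of the individual steps are calculated. Its ingredients are classical. The centred counts, and the passage from them to the estimates by Slutsky's lemma, are those of \citet{AndersonGoodman1957}. Differentiating a consistency or unbiasedness relation is the usual device behind information identities and bounds \citep[cf.][]{KallianpurRao1955,Godambe1960}, and implicit differentiation of the relation (\ref{mean}) below is also the starting idea of the Appendix of \citet{KR2025}. The observation made here is that the first derivative of this relation already is the covariance formula.

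Section \ref{secModel} defines the models, proves the linear identity, and derives the MLE and its mean-value property. Section \ref{secAsymp} proves the main theorem for any number of florets. Examples are given in Section \ref{secExamples}, and Section \ref{secDiscussion} compares the proof with the earlier ones. The Appendix, which is not needed for the main theorem, discusses when the fitted and observed exposure sizes agree.

\section{Multiplicative models for sequential designs}\label{secModel}

Consider a finite rooted tree with leaves $i=1,\dots,I$. Its other nodes are experiments, and the edges leaving a node are the outcomes of that experiment. The experiments are partitioned into florets $f=1,\dots,F$. Those in floret $f$ have $J_f\ge 2$ outcomes, with common positive probabilities $\bt_f=(\theta_{f1},\dots,\theta_{fJ_f})\tr$ summing to one. Let $\mu_{fji}$ be the number of edges labelled $\theta_{fj}$ on the path from the root to leaf $i$.

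\begin{definition}
The tree model $\mathcal{M}$ consists of the leaf distributions $\bp=\bp(\bt)$ given by
\begin{equation}\label{model}
p_i=\prod_{f=1}^F\prod_{j=1}^{J_f}\theta_{fj}^{\mu_{fji}},\qquad i=1,\dots,I,
\end{equation}
where $\bt_1,\dots,\bt_F$ vary independently over their open simplices.
\end{definition}

Write $M_{fj}$ for the row $(\mu_{fj1},\dots,\mu_{fjI})$, which is non-negative and non-zero, and $\bM_f$ for the matrix with rows $M_{f1},\dots,M_{fJ_f}$. For $\bx\in\mathbb{R}^I$, put
$$
\mathcal{S}_f(\bx)=\sum_{j=1}^{J_f}M_{fj}\bx,\qquad\text{and let}\qquad s_f=\mathcal{S}_f(\bp)>0.
$$
If $\by\sim Mult(N,\bp)$ holds the leaf frequencies of $N$ subjects, the \emph{exposure size} $\mathcal{S}_f(\by)$ counts the experiments performed in floret $f$. The \emph{exposure rate} $s_f$ is their expected number per subject.

The free parameters are $\tilde{\bt}_f=(\theta_{f1},\dots,\theta_{f,J_f-1})\tr$, stacked into $\tilde{\bt}$. All derivatives are taken with respect to them, with $\theta_{fJ_f}=1-\one\tr\tilde{\bt}_f$. Let $\bD=\partial\bp/\partial\tilde{\bt}$ be the Jacobian matrix, which has one row per leaf, let $\bP=\diag(\bp)$, and define
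\begin{equation}\label{defs}
\bSig_f=\diag(\tilde{\bt}_f)-\tilde{\bt}_f\tilde{\bt}_f\tr,\qquad
\bPhi=\diag\{\bSig_f/s_f\}_{f=1}^F,\qquad
\bG=\bPhi\bD\tr\bP^{-1}.
\end{equation}
The aim is to show that the block-diagonal matrix $\bPhi$ is the asymptotic covariance of the MLE. The identity behind the proof says that $\bG$ centres the outcome counts.

\begin{lemma}\label{lem}
At every $\bt$, for every $\bx\in\mathbb{R}^I$, every $f$ and every $j<J_f$,
\begin{equation}\label{key}
s_f\,(\bG\bx)_{fj}=M_{fj}\bx-\theta_{fj}\,\mathcal{S}_f(\bx).
\end{equation}
\end{lemma}

\begin{proof}
The vector $\bD\tr\bP^{-1}\bx$ is the gradient of $\bx\tr\log\bp=\sum_{f,k}(M_{fk}\bx)\log\theta_{fk}$, with $\bx$ held fixed. Fix $f$ and put $a_k=M_{fk}\bx/\theta_{fk}$. The entries of the gradient in block $f$ are $a_k-a_{J_f}$ for $k<J_f$. This difference is zero for $k=J_f$, so multiplication by row $j$ of $\bSig_f$ gives
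$$
\theta_{fj}\Big(a_j-a_{J_f}-\sum_{k=1}^{J_f}\theta_{fk}(a_k-a_{J_f})\Big)
=\theta_{fj}a_j-\theta_{fj}\sum_{k=1}^{J_f}\theta_{fk}a_k,
$$
which is the right-hand side of (\ref{key}).
\end{proof}

The first substitution, $\bx=\bp$, yields the mean-value property in Theorem 3.1(ii) of \citet{KR2025}. The known formula for the MLE is included for completeness.

\begin{theorem}\label{thmMLE}
The following hold in every tree model.
\begin{enumerate}[(i)]
\item The likelihood has a unique maximizer if and only if all $M_{fj}\by>0$. In that case, $\hat{\bt}_f=\bM_f\by/\mathcal{S}_f(\by)$ and $\hat{\bp}=\bp(\hat{\bt})$.
\item For all $\bt$, $f$ and $j$,
\begin{equation}\label{mean}
M_{fj}\bp=\theta_{fj}\,\mathcal{S}_f(\bp).
\end{equation}
In particular, $\hat{\by}=N\hat{\bp}$ satisfies $\bM_f\hat{\by}/\mathcal{S}_f(\hat{\by})=\bM_f\by/\mathcal{S}_f(\by)$.
\end{enumerate}
\end{theorem}

\begin{proof}
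(i) The log-likelihood kernel $\sum_f\sum_j(M_{fj}\by)\log\theta_{fj}$ is a sum of multinomial kernels in separate parameters. Each has a unique maximizer in its open simplex exactly when its counts are positive, namely the vector of relative frequencies.

(ii) Since $\one\tr\bp=1$ for all $\bt$, one has $\bD\tr\one=\zero$, and so
\begin{equation}\label{Gp}
\bG\bp=\bPhi\bD\tr\one=\zero.
\end{equation}
By (\ref{key}), this is (\ref{mean}) for $j<J_f$. The case $j=J_f$ follows because both sides of (\ref{mean}) sum over $j$ to $\mathcal{S}_f(\bp)$. The last claim is (\ref{mean}) at $\hat{\bt}$.
\end{proof}

\begin{example}\label{exCalves}
In the calf pneumonia study described by \citet{Agresti2002}, a second infection is recorded only after a first one. If both have probability $\theta$, there is a single floret, with
$$
\bp=\big(\theta^2,\ \theta(1-\theta),\ 1-\theta\big)\tr,\qquad
\bM_1=\begin{pmatrix}2&1&0\\0&1&1\end{pmatrix},\qquad s_1=1+\theta.
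$$
Here $\bG=(2-2\theta,\ 1-2\theta,\ -\theta)/(1+\theta)$. The numerator at each leaf is the number of infections minus $\theta$ times the number of exposures. \qed
\end{example}

\section{Asymptotic covariance in multi-floret designs}\label{secAsymp}

Let $\bA=\bP^{-1/2}\bD$, so that $\bA\tr\bA=\bD\tr\bP^{-1}\bD$ is the information matrix for one subject. The next theorem comprises Theorems 3.2 and 3.3 of \citet{KR2025} and, for $F=1$, their Theorems 2.3 and 2.4. On samples with no unique MLE, the estimates may be defined arbitrarily.

\begin{theorem}\label{thmMain}
For every tree model and every value of $\bt$, the following hold.
\begin{enumerate}[(i)]
\item The information matrix is block-diagonal:
$$
\bA\tr\bA=\diag\Big\{s_f\big(\diag(\tilde{\bt}_f)^{-1}+\theta_{fJ_f}^{-1}\one\one\tr\big)\Big\}_{f=1}^F.
$$
\item Its inverse is
$$
(\bA\tr\bA)^{-1}=\bPhi=\diag\Big\{\frac{1}{s_f}\big(\diag(\tilde{\bt}_f)-\tilde{\bt}_f\tilde{\bt}_f\tr\big)\Big\}_{f=1}^F.
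$$
\item If $\by\sim Mult(N,\bp(\bt))$ and $N\to\infty$, a unique MLE exists with probability tending to one, and
$$
\sqrt N(\hat{\tilde{\bt}}-\tilde{\bt})\overset{d}{\to}\mathcal{N}(\zero,\bPhi),\qquad
\sqrt N(\hat{\bp}-\bp)\overset{d}{\to}\mathcal{N}(\zero,\bD\bPhi\bD\tr).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i, ii) The second substitution is a column $\bx=\partial\bp/\partial\theta_{gk}$ of $\bD$, where $k<J_g$. Since (\ref{mean}) holds for all $\bt$ and $\mathcal{S}_f$ is linear, the product rule gives, for $j<J_f$,
$$
M_{fj}\bx-\theta_{fj}\,\mathcal{S}_f(\bx)=s_f\,\frac{\partial\theta_{fj}}{\partial\theta_{gk}}.
$$
By (\ref{key}), this says that $\bG\bD=\bI$. But $\bG\bD=\bPhi\bA\tr\bA$ by the definition of $\bG$, which proves (ii). Statement (i) is then the usual inversion of a multinomial covariance matrix: as $\one\tr\bSig_f=\theta_{fJ_f}\tilde{\bt}_f\tr$,
$$
\big(\diag(\tilde{\bt}_f)^{-1}+\theta_{fJ_f}^{-1}\one\one\tr\big)\bSig_f
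=\bI-\one\tilde{\bt}_f\tr+\one\tilde{\bt}_f\tr=\bI.
$$

(iii) By the law of large numbers, $\by/N\to\bp$ in probability, so all $M_{fj}\by$ are positive with probability tending to one. On that event Theorem \ref{thmMLE}(i) applies, and the third substitution, $\bx=\by$, turns (\ref{key}) into
$$
\sqrt N(\hat\theta_{fj}-\theta_{fj})=\frac{Ns_f}{\mathcal{S}_f(\by)}\cdot\frac{(\bG\by)_{fj}}{\sqrt N}.
$$
The first factor tends to one in probability. The vector $\bG\by$ is a sum of $N$ independent vectors, each equal to column $i$ of $\bG$ with probability $p_i$. They have mean $\bG\bp=\zero$, by (\ref{Gp}), and covariance
$$
\bG\bP\bG\tr=\bG\bD\bPhi=\bPhi.
$$
The central limit theorem and Slutsky's lemma give the first limit. The second follows by the delta method, since $\hat{\bp}=\bp(\hat{\bt})$.
\end{proof}

\noindent\textit{Comment}: Theorems 2.4(ii) and 3.3(ii) of \citet{KR2025} are printed with $\one\one\tr\theta_{fJ_f}$ in place of $\tilde{\bt}_f\tilde{\bt}_f\tr$. This must be a misprint, since for $J_f=2$ it gives the variance $(\theta_{f1}-\theta_{f2})/s_f$, which can be negative. The form proved above is the one used in all their examples. Likewise, $\one\tr\bM\bp$ in their Theorem 3.3(i) is to be read as $\one\tr\bM_f\bp$, in agreement with their definition of $\mathcal{S}_f$.

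\medskip

\noindent\textbf{Example \ref{exCalves} (revisited).}
Here $\bD=(2\theta,\ 1-2\theta,\ -1)\tr$, and indeed
$$
\bG\bD=\frac{4\theta(1-\theta)+(1-2\theta)^2+\theta}{1+\theta}=1.
$$
The asymptotic variance of $\sqrt N(\hat\theta-\theta)$ is $\theta(1-\theta)/(1+\theta)$. \qed

\section{Examples with and without a tree structure}\label{secExamples}

The first illustration is the two-treatment design in Example 3.1 of \citet{KR2025}, where
$$
\bp=(\zeta_1^2\eta_1,\ \zeta_1^2\eta_2,\ \zeta_1\zeta_2,\ \zeta_2\eta_1,\ \zeta_2\eta_2)\tr,\qquad \zeta_1+\zeta_2=\eta_1+\eta_2=1.
$$
The exposure rates are $s_1=1+\zeta_1$ and $s_2=1-\zeta_1\zeta_2$, so
$$
\bPhi=\diag\left(\frac{\zeta_1\zeta_2}{1+\zeta_1},\ \frac{\eta_1\eta_2}{1-\zeta_1\zeta_2}\right).
$$
The proof shows why the off-diagonal entry vanishes although $s_2$ depends on $\zeta_1$. For the second floret, (\ref{mean}) reads $p_1+p_4=\eta_1(p_1+p_2+p_4+p_5)$. The coefficients of this linear relation are free of $\zeta_1$, so $\partial\bp/\partial\zeta_1$ satisfies it too.

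The second illustration shows how little of the tree was used. Constant positive factors in (\ref{model}) change neither the gradient of $\log p_i$ nor the likelihood kernel. Thus the proofs of Lemma \ref{lem} and Theorems \ref{thmMLE} and \ref{thmMain} remain valid for $p_i=w_i\prod_{f,j}\theta_{fj}^{\mu_{fji}}$ with $w_i>0$ and non-negative, non-zero rows $M_{fj}$, provided that the $p_i$ sum to one for all $\bt$. An instance is the model
$$
\bp=\big(\theta^3,\ 3\theta(1-\theta),\ (1-\theta)^3\big)\tr
$$
considered by \citet{BikMarigliano2022}. Its terms cannot be obtained by pooling the leaves with equal monomials in a finite tree labelled by $\theta$ and $1-\theta$, because a deepest experiment would contribute both $\theta^{a+1}(1-\theta)^b$ and $\theta^a(1-\theta)^{b+1}$ for some $a,b$. The formula nevertheless applies, with $s_1=3(1-\theta+\theta^2)$ and asymptotic variance $\theta(1-\theta)/s_1$.

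\section{Discussion and comparison with earlier proofs}\label{secDiscussion}

The paper derived the mean-value property, the information matrix and the limit law by evaluating the linear map $\bG$ at $\bp$, at the columns of $\bD$, and at $\by$. Apart from the multinomial MLE, the only results assumed were the law of large numbers, the central limit theorem for independent and identically distributed vectors, Slutsky's lemma and the delta method.

The entropy calculations in the Appendix of \citet{KR2025} are replaced by one use of the product rule, which covers the entries within and between florets at once. Those calculations also set the derivatives of the exposure rate to zero, which is not valid in general: in Example \ref{exCalves}, $s_1=1+\theta$. Here the derivative of $s_f$ is the term $\mathcal{S}_f(\bx)$ of (\ref{key}), and its value is never needed.

The two shorter routes described in Section \ref{secIntro} also contain steps that are absent here. The Hessian route needs the expected Hessian, its equality with $\bA\tr\bA$, and a limit theorem for MLEs whose regularity conditions must be checked. The conditioning route needs a time order, a decomposition into steps, and separate calculations for equal and for distinct steps. In the present proof, the single equation $\bG\bD=\bI$ identifies $\bPhi$ both as the inverse information and as the covariance in the central limit theorem.

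The proof also has a practical consequence. Under the model, both $\mathcal{S}_f(\by)/N$ and $\mathcal{S}_f(\hat{\by})/N$ tend to $s_f$ in probability. Hence $\bSig_f$, evaluated at the MLE, may be divided by either the observed or the fitted exposure size to obtain asymptotically valid standard errors, although the two can differ in small samples.

\section*{Appendix}

\subsection*{The exposure ratio}

Let $\gamma_f=\mathcal{S}_f(\hat{\by})/\mathcal{S}_f(\by)$, so that $\bM_f\hat{\by}=\gamma_f\bM_f\by$ by Theorem \ref{thmMLE}(ii), and let $\bM$ be the matrix obtained by stacking all the $\bM_f$. With $\by$ ranging over the samples of all sizes that have a unique MLE,
$$
\one\tr\in\operatorname{rowspace}(\bM_f)\ \Longrightarrow\ \gamma_f=1\text{ for all }\by\ \Longrightarrow\ \one\tr\in\operatorname{rowspace}(\bM).
$$

\begin{proof}
If $\boldsymbol{c}\tr\bM_f=\one\tr$, then $N=\boldsymbol{c}\tr\bM_f\hat{\by}=\gamma_f\boldsymbol{c}\tr\bM_f\by=\gamma_fN$. If $\gamma_f=1$ for all $\by$, then $\one\tr\by=\mathcal{S}_f(\by)/\mathcal{S}_f(\hat{\bp})$ depends on $\by$ only through $\bM\by$. Given an integer vector $\boldsymbol{v}\in\ker\bM$, choose $\by$ so that $\by$ and $\by+\boldsymbol{v}$ have positive integer entries. Comparing the two samples gives $\one\tr\boldsymbol{v}=0$. Such vectors span $\ker\bM$, because $\bM$ is an integer matrix, so $\one\tr$ lies in its row space.
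\end{proof}

For $F=1$ the three conditions are equivalent. This is Theorem 2.2(iv) of \citet{KR2025}, read as a statement about all samples. That reading is necessary, since $\by=(1,1,2)\tr$ gives $\hat{\by}=\by$ in Example \ref{exCalves}. For $F>1$, the converse of the first implication, asserted in their Theorem 3.1(iii), can fail. If the two experiments of Example \ref{exCalves} are placed in separate florets, the model is saturated, so $\hat{\by}=\by$ and $\gamma_2=1$ for all $\by$. Yet the third column of $\bM_2$ is zero, so $\one\tr$ is not in its row space. Theorem \ref{thmMain} is not affected.

\end{document}
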